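\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{enumerate}
\usepackage{parskip}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Exact sampling by alternating group projections: seventeen involutions and an arithmetic criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a finite product of Gibbs kernels, induced by group actions with small orbits, samples exactly from a distribution $\pi$ on a finite set. For the uniform distribution on $2^d$ states, Choi, Lim and Wang obtained such a product from $O(d)$ group actions. We show that the number of distinct actions need not grow: for every $d$, seventeen involutions suffice, if they may be reused in a product whose length is polynomial in the number of states. Two involutions do not suffice for $d\geq3$, and an exact cyclic scan of involutions has period at least $d$. We then characterise the rational targets that can be sampled exactly when auxiliary fair bits are allowed. If $\pi(x)=w_x/W$ with integer weights having no common factor, then an exact product of Gibbs kernels of involutions exists if and only if every prime factor of $W$ divides $(w_x+w_y)/\gcd(w_x,w_y)$ for some states $x,y$. Five auxiliary bits are then enough, whatever the target. An analogous criterion holds for orbits of size at most $b$, with $\log_2 b+O(1)$ bits.
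\end{abstract}

\tableofcontents

\section{Introduction}
A Markov chain Monte Carlo sampler usually reaches its target distribution $\pi$ only in the limit. Samplers built from group actions can be an exception. Each action partitions the state space into orbits, and its Gibbs kernel resamples the current state from $\pi$ within its orbit. Such a kernel is an orthogonal projection, so a product of finitely many of them may equal the matrix $\Pi$ whose rows are all $\pi$. The product then returns an exact sample from every initial state.

Extending the group averaging of \citet{ChoiWang2025}, \citet{CLW2025} studied these alternating projections and found exact products in several structured cases. Their Proposition 8.7 samples the uniform distribution on $n$ states, for square $n$, with two actions whose orbits have size $\sqrt n$. Their Corollary 8.9 treats $n=2^d$, with $d$ a power of two, using $O(\log n)$ actions with orbits of bounded size. Subsequent work has concentrated on the choice of a single partition \citep{LimChoi2026,ChoiWang2026a,ChoiWang2026b}. This paper determines how far the exact construction can be pushed in two respects: the number of different actions that it needs, and the targets that it can reach.

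For uniform targets, the closest earlier results concern gossip algorithms. \citet{Shi2016} proved that pairwise averaging can reach exact consensus on $n$ nodes if and only if $n$ is a power of two. Their algorithm runs on the hypercube, which has degree $\log_2 n$. \citet{Liu2017} obtained the corresponding divisibility condition for averaging over cliques of a fixed size, and \citet{CC2018} characterised the individual vectors that pairwise averaging can make constant. Exactness has also been studied when transition probabilities may be chosen freely, for instance by \citet{HSJ2015}, \citet{AngelHolroyd2018} and \citet{Amir2025}. A Gibbs kernel offers no such freedom, since $\pi$ and the orbits determine all of its entries.

Our results fall into three parts. First, we construct seventeen involutions of a set of $2^d$ states, for every $d$, such that a product of their Gibbs kernels samples exactly from the uniform distribution. To our knowledge, no construction with a bounded number of involutions was known. The price is the length of the product, which is polynomial rather than logarithmic in the number of states; we also give an interpolation between the two regimes. Second, we characterise the rational targets that admit an exact product with orbits of size at most $b$, once uniform auxiliary variables are allowed. The only obstruction is a prime that divides the normalising constant but cannot occur in the denominator of any local transition probability. When there is no such prime, $3+\lceil\log_2(b+2)\rceil$ fair bits suffice, and the length is polynomial in the number of states and the bit length of the weights and of $b$. Third, we prove elementary lower bounds. They show that two actions with bounded orbits cannot suffice for large $d$, that a cyclic scan of bounded period cannot either, and that the auxiliary bits cannot be dropped from the characterisation.

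Section \ref{sec:prelim} fixes notation and outlines the construction, and Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:routines} shows that a few Gibbs kernels can carry out linear computations on the part of a function that is odd in an auxiliary sign. It adapts the digit-by-digit dilution of \citet{Thies2008}, and the use of a fixed number of registers is in the spirit of \citet{BenOrCleve1992}. Section \ref{sec:correction} uses these computations to add a prescribed rank-one matrix to a nearly exact sampler. The two main results, Theorems \ref{thm:criterion} and \ref{thm:seventeen}, are proved in Section \ref{sec:main}. Section \ref{sec:open} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Let $\mathcal X=\{0,\dots,n-1\}$ with $n\geq2$, where states are added modulo $n$, and write $\llbracket m\rrbracket=\{1,\dots,m\}$. Let $\pi$ be a probability mass with full support on $\mathcal X$. Matrices act on functions, viewed as column vectors. We write $\delta_x$ for the indicator of $x$, $\one$ for the constant function, and $\Pi=\one\pi^{\top}$. The norm $\|\cdot\|$ is that of $\ell^2(\pi)$, or the associated operator norm, and $\ell^2_0(\pi)$ is the subspace of functions with $\pi(f)=0$. The notation $\poly(\cdot)$ stands for a quantity bounded by a fixed polynomial in its arguments. All implicit constants are absolute.

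\subsection{Gibbs kernels and schedules}
A group action with orbits $\mathcal O(x)$ induces the Gibbs kernel
\[
G(x,y)=\frac{\pi(y)}{\pi(\mathcal O(x))}\quad\text{for }y\in\mathcal O(x),\qquad G(x,y)=0\quad\text{otherwise}.
\]
It is the orthogonal projection in $\ell^2(\pi)$ onto the functions that are constant on orbits. Every partition is the orbit partition of a cyclic group. An involution generates an action with orbits of size at most two, and its Gibbs kernel is the Barker update that proposes the image of the current state. We write $G_{xy}$ for the Gibbs kernel of the transposition of $x$ and $y$.

For an integer $b\geq2$, a \emph{$b$-schedule} is a finite sequence of Gibbs kernels whose orbits have size at most $b$. Its \emph{length} counts the kernels with repetition. It is \emph{exact} if its product is $\Pi$. Since the product is $\pi$-stationary, this holds as soon as it maps every function to a constant. We list kernels in the order in which they act on functions. By taking adjoints, a schedule is exact if and only if its reversal is.

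\subsection{Rational targets and visible primes}
A rational target can be written as
\[
\pi(x)=\frac{w_x}{W},\qquad W=\sum_x w_x,
\]
where the $w_x$ are positive integers with no common factor. For a tuple $\tau=(x_1,\dots,x_j)$ of $j\leq b$ states, repetitions allowed, let
\[
q_\tau=\frac{w_{x_1}}{w_{x_1}+\dots+w_{x_j}}=\frac{a_\tau}{d_\tau}
\]
in lowest terms. A prime is \emph{$b$-visible} if it divides some $d_\tau$. In particular, $p$ is $2$-visible if and only if it divides $(w_x+w_y)/\gcd(w_x,w_y)$ for some $x,y$. We measure the size of the problem by
\[
s=n+\lceil\log_2(bW)\rceil .
\]

\subsection{An overview of the construction}
It is easy to find a schedule whose product $J$ is very close to $\Pi$. We shall modify such a schedule so that its product becomes $J+v\psi^{\top}$, for a small rank-one matrix of our choice. A suitable choice lowers the dimension of a given subspace by one, and $n-1$ such steps leave only the constants.

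The modification uses an auxiliary sign $\sigma$. A kernel that commutes with $\sigma\mapsto-\sigma$ acts separately on the even and odd parts of a function. We break this symmetry once to copy information about the input into the odd part. There we compute a linear functional of the input and store it as a constant function, which survives while a long run of averaging flattens the even part. We then break the symmetry again to add the correction.

Averaging shrinks the signal, so only small corrections are possible. The main quantitative point is that a coefficient with $h$ digits costs only a factor polynomial in $h$, whereas $J-\Pi$ is exponentially small in the length of the run.

\section{Obstructions to exact sampling}\label{sec:lower}
We begin with cyclic scans. Let $H(\pi)=-\sum_x\pi(x)\log\pi(x)$. The following argument develops the bound on diagonal entries used by \citet{Shi2016}.

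\begin{prop}\label{prop:cyclic}
Let $G_1,\dots,G_k$ be Gibbs kernels with orbits of size at most $b$. If $(G_1\cdots G_k)^t=\Pi$ for some $t\geq1$, then $k\log b\geq H(\pi)$. Consequently, if an exact $b$-schedule uses at most two distinct kernels, then $b^2\geq e^{H(\pi)}$.
\end{prop}

\begin{proof}
Let $T=G_1\cdots G_k$. Since $(T-\Pi)^t=T^t-\Pi=0$, the trace of $T$ is $1$. Also $T(x,x)\geq\prod_iG_i(x,x)$. By Jensen's inequality,
\[
0\geq\log\sum_x\pi(x)\frac{\prod_iG_i(x,x)}{\pi(x)}
\geq H(\pi)+\sum_{i=1}^k\sum_x\pi(x)\log G_i(x,x).
\]
Each inner sum is minus the conditional entropy of a state given its orbit, so it is at least $-\log b$. This proves the first claim.

By idempotence, any product of two kernels $G_1,G_2$ appears as a block of consecutive factors in some $(G_1G_2)^t$. If the block equals $\Pi$, then so does $(G_1G_2)^t$, and the first claim applies with $k=2$.
\end{proof}

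The next obstruction is the denominator argument of \citet{Shi2016}, written for weighted states.

\begin{prop}\label{prop:necessary}
Let $\pi$ be rational and let $\mu$ be uniform on a finite set $\mathcal A$. If $\pi\otimes\mu$ has an exact $b$-schedule, then every prime factor of $W$ is $b$-visible.
\end{prop}

\begin{proof}
Suppose that $p$ is not $b$-visible. Every non-zero entry of every kernel in the schedule has the form $q_\tau$, so its denominator is prime to $p$. The same then holds for the entries $\pi(x)/|\mathcal A|$ of the product, and hence for each $w_x/W$. Some $w_x$ is prime to $p$, so $p$ does not divide $W$.
\end{proof}

Without auxiliary variables, this condition is not sufficient. The target $(1/4,1/4,1/2)$ satisfies it for $b=2$, but is excluded by the next proposition; compare the case of three droplets in \citet{CC2018}.

\begin{prop}\label{prop:three}
No target on three states has an exact $2$-schedule.
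\end{prop}

\begin{proof}
On $\ell^2_0(\pi)$, the Gibbs kernel of the transposition that fixes $x$ projects onto the line spanned by $\delta_x-\pi(x)\one$. For $x\neq y$, the two spanning vectors have inner product $-\pi(x)\pi(y)\neq0$. Hence no product of these projections vanishes.
\end{proof}

\section{Linear computations with Gibbs kernels}\label{sec:routines}

\subsection{Multiplication on eight states}
Let $\mathcal Y=\llbracket4\rrbracket\times\{\pm1\}$ carry the uniform distribution, and write its elements as $(c,\sigma)$. Consider the following seven involutions, each of which fixes the states not mentioned:
\begin{itemize}
\item the permutations $(1\,2)(3\,4)$ and $(1\,3)(2\,4)$ of $c$, whose kernels together average over $c$;
\item the exchanges $(1,\sigma)\leftrightarrow(2,\sigma)$ and $(1,\sigma)\leftrightarrow(3,\sigma)$;
\item the twisted exchange $(1,\sigma)\leftrightarrow(2,-\sigma)$;
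\item the change of sign at $c=1$, and the change of sign at $c\in\{3,4\}$.
\end{itemize}
For $k\geq1$, let
\[
\mathcal T_k=\{u\,2^{-2k-3}:u\in\mathbb Z,\ |u|<2^k\}.
\]

\begin{lemma}\label{lem:scalar}
For each $t\in\mathcal T_k$, there is a schedule of length $O(k)$ in these seven kernels that maps the function $f+\sigma g$ to $f+\sigma tg$, for all $f,g\in\mathbb R$.
\end{lemma}

\begin{proof}
All the functions that arise have the form $f+\sigma\gamma_c$, and initially every $\gamma_c$ equals $g$. An exchange replaces two of the $\gamma_c$ by their mean. A change of sign clears the corresponding $\gamma_c$, that is, sets them to zero. The twisted exchange replaces $(\gamma_1,\gamma_2)$ by $\frac12(\gamma_1-\gamma_2,\gamma_2-\gamma_1)$.

Write $t=2^{-k-3}\sum_{j=1}^k\epsilon_j2^{-j}$ with $\epsilon_j\in\{-1,0,1\}$. First clear $\gamma_3$ and $\gamma_4$. Then, for $j=1,\dots,k$, do the following.
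\begin{enumerate}
\item Clear $\gamma_1$, average $\gamma_1$ with $\gamma_2$, and clear $\gamma_1$ again.
\item Apply the twisted exchange if $\epsilon_j=-1$, and otherwise average $\gamma_1$ with $\gamma_2$. If $\epsilon_j=0$, also clear $\gamma_1$.
\item Average $\gamma_1$ with $\gamma_3$.
\end{enumerate}
After step 2 of round $j$, we have $\gamma_2=4^{-j}g$ and $\gamma_1=\epsilon_j4^{-j}g$. By induction, the round ends with
\[
\gamma_3=2^{-j-1}\sum_{i\leq j}\epsilon_i2^{-i}g.
\]
After round $k$, average $\gamma_1$ with $\gamma_2$ and apply the twisted exchange, which together clear both. Averaging over $c$ now makes every coordinate equal to $\gamma_3/4=tg$.
\end{proof}

The set $\mathcal T_k$ consists of the signed numbers whose binary digits occupy places $k+4$ to $2k+3$. Splitting a binary expansion into blocks of lengths $1,2,4,\dots$ therefore gives
\begin{equation}\label{eq:blocks}
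\{t\in2^{-2^\ell-3}\mathbb Z:|t|<1/16\}\subseteq\mathcal T_1+\mathcal T_2+\mathcal T_4+\dots+\mathcal T_{2^{\ell-1}}.
\end{equation}
Thus the number of summands is only logarithmic in the number of digits.

\subsection{Registers and routines}\label{subsec:registers}
From here to the end of Section \ref{sec:correction}, we assume that $\pi$ is rational and that every prime factor of $W$ is $b$-visible.

Make a list of tuples as follows. Start with all ordered pairs of states. For each prime $p$ dividing $W$, add a tuple $\tau$ with $p\mid d_\tau$, and for each state occurring in $\tau$ add one rearrangement of $\tau$ that begins with that state. Let $\mathcal Q$ be the set of listed tuples for which $d_\tau$ has an odd prime factor, and put
\[
N=2\prod_{\tau\in\mathcal Q}d_\tau,\qquad \Lambda=\prod_xw_x^3 .
\]
Then $|\mathcal Q|$, $\log N$ and $\log\Lambda$ are at most $\poly(s)$, and every prime factor of $W$ divides $N$.

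The \emph{height} $\hgt(T)$ of a number, vector or matrix is the least integer $h\geq0$ for which $N^hT$ has integer entries. Height is subadditive under products, and the height of a sum is at most the largest height of a summand. Every Gibbs kernel used below has entries $0$, $1$, $1/2$ or $q_\tau$ with $\tau$ listed. The denominators of these numbers and of $\pi$ are at most $2^s$, and their prime factors divide $N$. Hence each of these kernels, and also $\Pi$, has height at most $s$.

Let $m=2^{\lceil\log_2(b+2)\rceil}$, and give
\[
\Omega=\mathcal X\times\llbracket m\rrbracket\times\mathcal Y
\]
the product of $\pi$ with uniform distributions. Its states are $(x,i,c,\sigma)$. A function on $\Omega$ that does not depend on $c$ can be written as
\[
F(x,i,\sigma)=f_i(x)+\sigma g_i(x).
\]
We call $(f_i)_{i=1}^m$ its \emph{even part} and $g_i$ its $i$th \emph{register}. We use the following operations on such functions. Except in the first item, the coordinate $c$ is left unchanged and is omitted.
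\begin{itemize}
\item $C_t$, for $t\in\mathcal T_k$, is the schedule of Lemma \ref{lem:scalar}. The two involutions that average over $c$ act at every $(x,i)$, and the other five act only where $i=1$. It multiplies $g_1$ by $t$ and changes nothing else. In particular, $C_0$ clears $g_1$, and we take it with $k=1$.
\item $A_j$, for $j=2,3,4$, is the Gibbs kernel of $(x,1,\sigma)\leftrightarrow(x,j,\sigma)$. It replaces $g_1$ and $g_j$ by their mean.
\item $Z$, $Z'$ and $Z_0$ are the Gibbs kernels of changes of sign. The sign is changed where $i\in\{2,3\}$, where $i\geq4$, and where $i=1$ and $x\neq0$, respectively. They clear the corresponding entries of the registers.
\item $E$ averages over $i$. It is the product of the kernels of $\log_2m$ involutions, one for each binary digit of $i-1$.
\item $S$ is the Gibbs kernel of $(x,1,\sigma)\leftrightarrow(x+1,4,\sigma)$, for all $x$ and $\sigma$.
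\item $D$ is the Gibbs kernel of $(x,1,+1)\leftrightarrow(x+1,4,+1)$, for all $x$.
\item $G_\tau$, for $\tau=(x_1,\dots,x_j)\in\mathcal Q$, is the Gibbs kernel whose non-trivial orbits are $\{(x_1,1,\sigma),(x_2,4,\sigma),\dots,(x_j,j+2,\sigma)\}$.
\end{itemize}
When $b=2$, the operations other than the $G_\tau$ involve
\begin{equation}\label{eq:count}
7+3+3+2+1+1=17
\end{equation}
involutions.

Every operation except $D$ acts separately on the even part and on the registers. We call its action on the even part its \emph{even action}. This is the identity for $C_t,Z,Z',Z_0$, and is a Gibbs kernel on $\mathcal X\times\llbracket m\rrbracket$ for the others.

A \emph{routine with gain $T$} is a sequence of operations other than $D$ that takes the registers $(g,0,\dots,0)$ to $(Tg,0,\dots,0)$, for every $g$. Gains multiply when routines are concatenated. Put
\[
p_x=\frac{w_x}{w_x+w_{x+1}}.
\]
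The following four routines neither read nor change registers $2$ and $3$.
\begin{enumerate}[(a)]
\item $C_t$ has gain $tI$.
\item $Z_0$ has gain $\delta_0\delta_0^{\top}$.
\item The sequence $S,C_0,A_4,Z'$ has gain $U$, where $U\delta_x=\frac12p_x\delta_{x+1}$.
\item The sequence $G_\tau,Z'$ has gain $Q_\tau$, the diagonal matrix that multiplies the coordinate $x_1$ by $q_\tau$ and fixes the others. If it is repeated any positive number of times, its even action remains that of $G_\tau$, by idempotence.
\end{enumerate}

\begin{lemma}\label{lem:sum}
Let $R_1,\dots,R_k$ be concatenations of routines of types (a)--(d), with gains $T_1,\dots,T_k$. Apply $A_2$; then apply $C_0,A_2,R_j,A_3$ for $j=1,\dots,k$; and finally apply $Z$. This is a routine with gain $2^{-k-2}(T_1+\dots+T_k)$.
\end{lemma}

\begin{proof}
In round $j$, just before $R_j$, we have $g_1=g_2=2^{-j-1}g$. By induction, the round ends with $g_1=g_3=2^{-j-2}\sum_{i\leq j}T_ig$, and with all registers from the fourth onwards equal to zero. The final $Z$ clears $g_2$ and $g_3$.
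\end{proof}

\subsection{Realising small matrices}
We now realise every sufficiently small matrix of a given height, subject to a divisibility condition. It is essential that the even action does not depend on the matrix.

\begin{prop}\label{prop:matrix}
For every integer $h\geq2$, there is an integer $\kappa=\kappa(h)$ with
\[
\log_2(24nm^2W\Lambda^2)\leq\kappa\leq\poly(s)\log h
\]
and with the following property. Every $n\times n$ matrix $T$ with $\hgt(\Lambda^{-1}T)\leq h$, whose entries are at most $2^{-\kappa}$ in absolute value, is the gain of a routine of length $\poly(s,h)$. These routines can be chosen to have a common even action, of height at most $\kappa$.
\end{prop}

\begin{proof}
Put $h'=h(|\mathcal Q|+1)$. Let $e$ be the least integer with $2^e\geq64(|\mathcal Q|+1)N^{h'}$, and let $\ell=\lceil\log_2e\rceil$. Then $h'\leq e\leq\poly(s)h$ and $\ell=O(\log(sh))$.

We first claim that every number $t$ with $\hgt(t)\leq h$ and $|t|\leq1/32$ can be written as
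\begin{equation}\label{eq:partial}
t=t_0+\sum_{\tau\in\mathcal Q}t_\tau q_\tau^{h'},\qquad t_0,t_\tau\in2^{-e}\mathbb Z\cap(-1/16,1/16).
\end{equation}
Since $N^h$ divides the least common multiple of $2^{h'}$ and the $d_\tau^{h'}$, there are integers $z_0,z_\tau$ with $t=z_02^{-h'}+\sum_\tau z_\tau d_\tau^{-h'}$. As $a_\tau$ is prime to $d_\tau$, we can choose $0\leq u_\tau<d_\tau^{h'}$ with
\[
u_\tau a_\tau^{h'}\equiv2^ez_\tau\pmod{d_\tau^{h'}}.
\]
Set $t_\tau=2^{-e}u_\tau$, and define $t_0$ by \eqref{eq:partial}. Then $t_\tau q_\tau^{h'}-z_\tau d_\tau^{-h'}\in2^{-e}\mathbb Z$, so $t_0\in2^{-e}\mathbb Z$. Also $\sum_\tau|t_\tau|\leq1/64$, so $|t_0|\leq3/64$. This proves the claim.

Next, for $x,y\in\{0,\dots,n-1\}$, define $\omega_{xy}>0$ by
\begin{equation}\label{eq:unit}
U^{x+n}(\delta_0\delta_0^{\top})U^{n-y}=\omega_{xy}\delta_x\delta_y^{\top}.
\end{equation}
This number is a product of factors $p_z/2$, in which each $z$ occurs at most three times. Hence $\Lambda/\omega_{xy}$ is an integer and $1/\omega_{xy}\leq(2W)^{3n}$. If $z$ is the first entry of $\tau$, then also
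\begin{equation}\label{eq:unitq}
U^{x+n-z}Q_\tau^{h'}U^z(\delta_0\delta_0^{\top})U^{n-y}=q_\tau^{h'}\omega_{xy}\delta_x\delta_y^{\top}.
\end{equation}

Let $k=n^2(|\mathcal Q|+1)\ell$, and let $\kappa$ be a sufficiently large absolute multiple of $kns$. It satisfies the stated bounds. For $T$ as in the proposition, each number
\[
2^{k+2}T(x,y)/\omega_{xy}
\]
has height at most $h$ and absolute value at most $1/32$. Expand it by \eqref{eq:partial}, and expand each coefficient by \eqref{eq:blocks}. This expresses $2^{k+2}T$ as a sum of exactly $k$ matrices, where zero terms are kept. Each is one of the matrices \eqref{eq:unit} or \eqref{eq:unitq}, multiplied by an element of some $\mathcal T_{2^i}$ with $i<\ell$. Each is therefore the gain of a concatenation of routines (a)--(d), of length $O(n+h'+e)$. Lemma \ref{lem:sum} gives a routine with gain $T$ and length $\poly(s,h)$.

Only the operations $C_t$ in this routine depend on $T$, and their even action is the identity. By the observation in (d), the even action of the whole routine is a product of $O(kn)$ Gibbs kernels. Its height is thus $O(kns)$, which is at most $\kappa$.
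\end{proof}

\section{Rank-one corrections of a nearly exact sampler}\label{sec:correction}

\subsection{A kernel that is close to $\Pi$ in two senses}
Proposition \ref{prop:matrix} asks for both smallness and divisibility by $\Lambda$. The powers of the following kernel supply both.

\begin{prop}\label{prop:K}
There is a $\pi$-stationary kernel $K$ on $\mathcal X$ with
\[
\|K-\Pi\|\leq1-\frac1{4n^2},\qquad\hgt\big(\Lambda^{-1}(K-\Pi)\big)\leq\poly(s),
\]
and a $2$-schedule on $\Omega$ of length $\poly(s)$ that replaces every $f_i$ by $K\big(\frac1m\sum_jf_j\big)$ and every $g_i$ by $K\big(\frac1m\sum_jg_j\big)$. If $\pi$ is uniform and $b=2$, the schedule $E,S,E$ may be used.
\end{prop}

\begin{proof}
Suppose first that $\pi$ is uniform and $b=2$, so that $\Lambda=1$ and $m=4$. The schedule $E,S,E$ acts as stated, with $K$ the lazy walk on the cycle that takes each of the steps $\pm1$ with probability $1/8$. This kernel is positive semidefinite and has height $O(s)$. For $f\in\ell^2_0(\pi)$,
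\[
\|f\|^2\leq\tfrac14(\max f-\min f)^2\leq\frac n4\sum_x\big(f(x+1)-f(x)\big)^2=2n^2\langle f,(I-K)f\rangle_\pi,
\]
which gives the bound on the norm.

In general, we begin with $E$ and then use only involutions that leave $\sigma$ unchanged and do not depend on it. It therefore suffices to describe their effect on a function $f$ of $x$ alone.

\textbf{Contraction in norm.} Let $z$ be a state of largest weight, and let $K_1$ be the product of the $G_{zx}$ over $x\neq z$. We use a standard telescoping estimate. Let $f\in\ell^2_0(\pi)$, and let $f=f^{(0)},\dots,f^{(n-1)}$ be its successive projections. Then
\[
\Delta:=\|f\|^2-\|K_1f\|^2=\sum_j\|f^{(j)}-f^{(j-1)}\|^2 .
\]
If $G_{zx}$ is the $j$th projection, then $f^{(j)}$ lies in its range, and so
\[
\tfrac12\pi(x)\big(f(x)-f(z)\big)^2\leq\|(I-G_{zx})f\|^2\leq\|f-f^{(j)}\|^2\leq n\Delta .
\]
Summing over $x$ gives $\|f\|^2\leq2n^2\Delta$. Hence $\|K_1-\Pi\|\leq1-1/(4n^2)$.

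\textbf{Partial updates.} Split $\llbracket m\rrbracket\times\llbracket4\rrbracket$ into copies of $\mathcal Y$, and call the sign within these copies $\varepsilon$. Fix $x\neq y$ and $t\in\mathcal T_k$. Apply $G_{xy}$ only where $\varepsilon=+1$, then apply Lemma \ref{lem:scalar} in every copy of $\mathcal Y$. With $u=(I-G_{xy})f$, the result is $f-\frac12(1+t\varepsilon)u$. Apply $G_{xy}$ again where $\varepsilon=+1$, and average over $\mathcal Y$ by three involutions. Since $G_{xy}u=0$, we obtain $f-\frac{3-t}4u$. We have therefore realised the kernel
\begin{equation}\label{eq:update}
I-\frac{3-t}4(I-G_{xy}).
\end{equation}

\textbf{Exactness modulo a prime.} Let $p$ divide $\Lambda$ but not $N$. Then $p$ is odd, $p\nmid W$, and all our kernels can be reduced modulo $p$. With $k=\lceil\log_2p\rceil\leq s$, the coefficient in \eqref{eq:update} takes every value in $\mathbb F_p$. We show that any $f\in\mathbb F_p^{\mathcal X}$ with $\sum_xw_xf(x)=0$ can be mapped to zero by $O(n)$ updates.

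Call $x$ \emph{active} if $p\nmid w_x$. If $x$ and $y$ are active, then $p\nmid w_x+w_y$, because the pair $(x,y)$ is listed and $p\nmid N$. Hence, if $f(x)\neq f(y)$, an update can give $f(x)$ any desired value. It preserves $w_xf(x)+w_yf(y)$ and all other coordinates.

Let $Y$ be the set of active states at which $f\neq0$, and suppose that it is not empty. If $f$ takes two different values on $Y$, one update reduces $|Y|$. Otherwise $f$ equals some $a\neq0$ on $Y$, so $p$ divides $\sum_{x\in Y}w_x$. It follows that $Y$ contains three distinct states $x,y,y'$, and, since $p\nmid W$, that some active state $z$ lies outside $Y$. Use the pair $(z,x)$ to set $f(z)=-a$, which changes $f(x)$. Since $-a\neq a$, we can then use $(z,y)$ to reset $f(z)=0$. Now $f(x)\neq a=f(y')$, so either $|Y|$ has decreased or the previous case applies. After at most $3n$ updates, $f$ vanishes on the active states. Finally, if $z$ is active and $x$ is not, then $G_{xz}$ modulo $p$ copies $f(z)$ to $x$ and leaves $f(z)$ unchanged. This clears the remaining coordinates.

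Updates preserve the hyperplane $\sum_xw_xf(x)=0$, which is complementary to $\one$ because $p\nmid W$. Take a basis of this hyperplane and annihilate the current images of its vectors one at a time. This gives a product $K_p$ of $O(n^2)$ updates with $K_p\equiv\Pi\pmod p$.

\textbf{Conclusion.} Let $K=K_1\prod_pK_p^{e_p}$, where $p$ ranges over the primes just considered and $e_p$ is the exponent of $p$ in $\Lambda$. Since $\sum_pe_p\leq\log_2\Lambda$, the length of the schedule and the height of $K$ are $\poly(s)$. All factors are $\pi$-stationary kernels, so
\[
K-\Pi=(K_1-\Pi)\prod_p(K_p-\Pi)^{e_p}.
\]
This gives the bound on the norm, and shows that $K-\Pi\equiv0\pmod{p^{e_p}}$ for each such $p$. The remaining prime powers in $\Lambda$ divide $N^{\lceil\log_2\Lambda\rceil}$, and the bound on the height follows.
\end{proof}

\subsection{Adding a rank-one matrix}
We say that a schedule on $\Omega$ \emph{realises} an $n\times n$ matrix $T$ if it maps every function $f$ of $x$ alone to the function $Tf$ of $x$ alone.

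\begin{prop}\label{prop:correct}
Let $r\geq4$ and $h\geq2$ be integers, and let $\kappa=\kappa(h)$. There is a $\pi$-stationary kernel $J$ on $\mathcal X$ with the following properties.
\begin{enumerate}[(i)]
\item $\|J-\Pi\|\leq e^{-r/(4n^2)}$, and both $J$ and $\Lambda^{-4}(J-\Pi)$ have height at most $\poly(s)(r+\log h)$.
\item Suppose that the vectors $v$ and $\psi$ satisfy $\pi(v)=0$, $\psi^{\top}\one=0$, and
\begin{equation}\label{eq:conditions}
\|v\|_\infty\leq6,\quad\hgt(v)+2\kappa\leq h,\quad\|\psi\|_\infty\leq2^{-4\kappa},\quad\hgt(\Lambda^{-4}\psi)\leq h .
\end{equation}
Then $J+v\psi^{\top}$ is realised by a $b$-schedule of length $\poly(s,r,h)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\alpha$ and $\beta$ be vectors such that $\one\alpha^{\top}$ and $\beta\delta_0^{\top}$ satisfy the hypotheses of Proposition \ref{prop:matrix}. Starting from a function $f$ of $x$ alone, apply the following.
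\begin{enumerate}
\item $D$, and then $Z'$.
\item The routine with gain $\one\alpha^{\top}$.
\item The schedule of Proposition \ref{prop:K}, repeated $r$ times, and then $Z,Z'$.
\item The routine with gain $\beta\delta_0^{\top}$.
\item $D$, and then $E,Z,Z',C_0$, which average over $i$ and $\sigma$.
\end{enumerate}
Steps 2 to 4 act separately on the even part and on the registers. By linearity, the output is the sum of two contributions.

\textbf{The even part.} Write $S$ also for its even action, and let $\Theta$ be the common even action in Proposition \ref{prop:matrix}. The map from even part to even part induced by $D$ is $\frac12(I+S)$. The even part therefore contributes $Jf$, where $J=J_2K^rJ_1$ and $J_1,J_2$ are the restrictions to functions of $x$ of
\[
E\,\Theta\,\tfrac12(I+S)\qquad\text{and}\qquad E\,\tfrac12(I+S)\,\Theta .
\]
These are $\pi$-stationary kernels of height $\kappa+O(s)$ that do not depend on $\alpha$ or $\beta$. Since $J-\Pi=J_2(K-\Pi)^rJ_1$, part (i) follows from Proposition \ref{prop:K}.

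\textbf{The registers.} After step 1, the registers are $(Rf,0,\dots,0)$, where
\[
(Rf)(x)=\tfrac12(1-p_x)\big(f(x+1)-f(x)\big).
\]
Step 2 turns the first register into the constant function $(\alpha^{\top}Rf)\one$. Since $K\one=\one$, step 3 only divides it by $m$. After step 4, it equals $\beta(\alpha^{\top}Rf)/m$. In step 5, registers $(g,0,\dots,0)$ contribute
\[
(R'g)(x)=\frac{p_{x-1}g(x-1)-(1-p_x)g(x)}{2m}
\]
to the output. The schedule thus realises $J+\frac1m(R'\beta)(\alpha^{\top}R)$.

\textbf{Choice of $\alpha$ and $\beta$.} For $0\leq x\leq n-1$, put
\[
\alpha_0(x)=-\frac2{1-p_x}\sum_{y=0}^x\psi(y),\qquad
\beta_0(x)=-\frac{2m^2}{w_x(1-p_x)}\sum_{y=0}^xw_yv(y).
\]
Both sums vanish at $x=n-1$. Summation by parts gives $\alpha_0^{\top}R=\psi^{\top}$. The identity $w_xp_{x-1}=w_{x-1}(1-p_{x-1})$ gives $R'\beta_0=mv$. Since $1/(1-p_x)=(w_x+w_{x+1})/w_{x+1}$, the entries of $\Lambda\alpha_0$ and $\Lambda\beta_0$ are integer combinations of the entries of $\psi$ and $v$, respectively. Moreover,
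\[
\|\alpha_0\|_\infty\leq2nW\|\psi\|_\infty,\qquad\|\beta_0\|_\infty\leq4m^2W\|v\|_\infty .
\]
Take $\alpha=2^{2\kappa}\Lambda^{-2}\alpha_0$ and $\beta=2^{-2\kappa}\Lambda^2\beta_0$. By \eqref{eq:conditions} and the lower bound on $\kappa$, their entries are at most $2^{-\kappa}$ in absolute value. Also
\[
\hgt(\Lambda^{-1}\alpha)\leq\hgt(\Lambda^{-4}\psi)\leq h,\qquad\hgt(\Lambda^{-1}\beta)\leq\hgt(v)+2\kappa\leq h .
\]
Hence Proposition \ref{prop:matrix} applies, and the schedule realises $J+v\psi^{\top}$.
\end{proof}

\subsection{Choosing the correction}
To lower a dimension, we need a projection onto a hyperplane whose entries are bounded and whose height is small.

\begin{lemma}\label{lem:hyperplane}
Let $\mathcal V'\subseteq\mathcal V\subseteq\mathbb R^{\mathcal X}$ be subspaces with $\one\in\mathcal V'$ and $\dim\mathcal V\leq\dim\mathcal V'+1$. Suppose that each is spanned by integer vectors with entries at most $2^\eta$ in absolute value, where $\eta\geq1$. Then there are vectors $v,\phi$ of height $\poly(s,\eta)$, with $\|v\|_\infty,\|\phi\|_\infty\leq6$, such that
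\[
\pi(v)=0,\qquad\phi^{\top}\one=0,\qquad(I-v\phi^{\top})\mathcal V\subseteq\mathcal V'.
\]
\end{lemma}

\begin{proof}
If $\mathcal V=\mathcal V'$, take $v=\phi=0$. Otherwise, let $v_0$ be an integer vector that generates the infinite cyclic group $(\mathcal V\cap\mathbb Z^n)/(\mathcal V'\cap\mathbb Z^n)$. Since $\mathbb Z^n/(\mathcal V\cap\mathbb Z^n)$ is torsion-free, the class of $v_0$ is primitive in the free abelian group $\mathbb Z^n/(\mathcal V'\cap\mathbb Z^n)$. So there is an integer vector $\phi_0\perp\mathcal V'$ with $\phi_0^{\top}v_0=1$. In this proof, orthogonality and the norm $|\cdot|$ are Euclidean.

Let $v_*$ and $\phi_*$ be the orthogonal projections of $v_0$ and $\phi_0$ onto the line $\mathcal V\cap\mathcal V'^\perp$. Then
\[
v_*-v_0\in\mathcal V',\qquad\phi_*-\phi_0\in\mathcal V^\perp,\qquad|v_*|\,|\phi_*|=\phi_*^{\top}v_*=1 .
\]
By Cramer's rule, $\mathcal V^\perp$ and $\mathcal V'^\perp$ have integer bases with entries at most $\Gamma=n!\,2^{n\eta}$ in absolute value. One of the given spanning vectors of $\mathcal V$ projects to a non-zero integer multiple of $v_*$, so $|v_*|\leq n2^\eta$. One of the basis vectors $y$ of $\mathcal V'^\perp$ makes $y^{\top}v_*=y^{\top}v_0$ a non-zero integer, so $|v_*|\geq1/(n\Gamma)$. There is therefore an integer $j$ with $|j|\leq\poly(s,\eta)$ and $1\leq2^j|v_*|<2$.

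Expand $2^j(v_*-v_0)$ in a basis of $\mathcal V'$ chosen from its spanning vectors, and expand $2^{-j}(\phi_*-\phi_0)$ in the integer basis of $\mathcal V^\perp$. Round the coefficients to multiples of $2^{-e}$, where $e=\lceil\log_2(n^2\Gamma)\rceil$. We obtain vectors
\[
v_1\in2^jv_0+\mathcal V',\qquad\phi\in2^{-j}\phi_0+\mathcal V^\perp
\]
within distance $1$ of $2^jv_*$ and $2^{-j}\phi_*$. They have height at most $|j|+e$ and norm at most $3$. Also $\phi\perp\mathcal V'$ and $\phi^{\top}v_1=1$.

Set $v=v_1-\pi(v_1)\one$. Its height is at most $|j|+e+s$, because every prime factor of $W$ divides $N$. We still have $v\in\mathcal V$ and $\phi^{\top}v=1$. Hence $I-v\phi^{\top}$ maps $\mathcal V$ into $\mathcal V\cap\phi^\perp=\mathcal V'$.
\end{proof}

\section{Exact sampling with bounded orbits}\label{sec:main}

\subsection{Characterisation of rational targets}

\begin{theorem}\label{thm:criterion}
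Let $b\geq2$, and let $\pi(x)=w_x/W$ be a rational target on $n\geq2$ states, where the positive integers $w_x$ have no common factor. The following are equivalent.
\begin{enumerate}[(i)]
\item Every prime factor of $W$ is $b$-visible.
\item The product of $\pi$ with $3+\lceil\log_2(b+2)\rceil$ independent fair bits has an exact $b$-schedule.
\item The product of $\pi$ with the uniform distribution on some finite set has an exact $b$-schedule.
\end{enumerate}
When they hold, the schedule in (ii) can be chosen of length $\poly(n,\log W,\log b)$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Proposition \ref{prop:necessary}. Assume (i). The space in (ii) is $\Omega$.

Take integers $r\geq s$ and $2\leq h\leq2^r$, to be fixed below, and let $J$ be given by Proposition \ref{prop:correct}. For $0\leq j\leq n-1$, put
\[
\mathcal F_j=\operatorname{span}\big(\{\one\}\cup\{\delta_x:0\leq x\leq n-2-j\}\big),\qquad\mathcal V_j=J^j\mathcal F_j .
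\]
Then $\mathcal V_0=\mathbb R^{\mathcal X}$, and $\mathcal V_{n-1}$ consists of the constants. For $j\geq1$, the space $\mathcal V_j$ contains $\one$ and has codimension at most one in $J\mathcal V_{j-1}=J^j\mathcal F_{j-1}$. As $J$ is stochastic and has height $\poly(r)$, both spaces are spanned by integer vectors with entries at most $2^{\poly(r)}$. Lemma \ref{lem:hyperplane} gives vectors $v_j,\phi_j$ of height $\poly(r)$ with
\begin{equation}\label{eq:drop}
(I-v_j\phi_j^{\top})J\,\mathcal V_{j-1}\subseteq\mathcal V_j .
\end{equation}
Since $\phi_j^{\top}\one=0$, we have
\[
(I-v_j\phi_j^{\top})J=J+v_j\psi_j^{\top},\qquad\psi_j^{\top}=-\phi_j^{\top}(J-\Pi),\qquad\psi_j^{\top}\one=0 .
\]

We now verify \eqref{eq:conditions}. By Proposition \ref{prop:correct}(i), there is an absolute integer $c_1\geq1$ such that
\[
\hgt(v_j)+2\kappa(h)\leq r^{c_1},\qquad\hgt(\Lambda^{-4}\psi_j)\leq r^{c_1}
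\]
for all $j$ and all the values of $r$ and $h$ allowed above. Each entry of a matrix is at most $\sqrt W$ times its operator norm on $\ell^2(\pi)$, so
\[
\|\psi_j\|_\infty\leq6n\sqrt W\,e^{-r/(4n^2)} .
\]
Choose $h=r^{c_1}$. Then $\kappa(h)\leq\poly(s)\log r$. If $r=s^{c_2}$ for a sufficiently large absolute integer $c_2$, then $h\leq2^r$ and $\|\psi_j\|_\infty\leq2^{-4\kappa(h)}$. Thus \eqref{eq:conditions} holds, and each matrix $(I-v_j\phi_j^{\top})J$ is realised by a $b$-schedule of length $\poly(s)$.

Given any function on $\Omega$, first average over $c$ and apply $E,Z,Z',C_0$. The result is a function of $x$ alone. Then apply the $n-1$ schedules just constructed, in order. By \eqref{eq:drop}, the final function is constant. The whole schedule is therefore exact, and its length is $\poly(s)$.
\end{proof}

\subsection{Achieving $\Pi$ with seventeen involutions}

\begin{theorem}\label{thm:seventeen}
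There is an absolute constant $c$ with the following property. For every $d\geq1$, there are at most $17$ involutions of a set of $2^d$ states such that a schedule of length at most $2^{cd}$ in their Gibbs kernels is exact for the uniform distribution. For $d\geq3$, no schedule in the Gibbs kernels of two involutions is exact.
\end{theorem}

\begin{proof}
For $d\leq5$, use the $d$ coordinate flips of $\{0,1\}^d$. For $d\geq6$, apply Theorem \ref{thm:criterion} with $b=2$ to the uniform distribution on $n=2^{d-5}$ states. Then $\Omega$ is uniform with $32n=2^d$ states, and the length is $\poly(n)$.

Every listed tuple has $d_\tau=2$, so $\mathcal Q$ is empty and no kernel $G_\tau$ is used. In Proposition \ref{prop:K}, we use the schedule $E,S,E$. Hence only the involutions counted in \eqref{eq:count} occur. The last assertion follows from Proposition \ref{prop:cyclic}, with $b=2$ and $H(\pi)=d\log2$.
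\end{proof}

By Proposition \ref{prop:cyclic}, an exact cyclic scan of involutions on $2^d$ equally weighted states has period at least $d$. Thus logarithmically many factors per cycle, as in \citet{CLW2025}, are optimal for cyclic scans. The reduction to a bounded number of actions depends on giving up a short period. The two constructions can be interpolated as follows.

\begin{corollary}\label{cor:tradeoff}
For $1\leq k\leq d$, the uniform distribution on $2^d$ states has an exact $2$-schedule with at most $17k$ distinct kernels and length at most $k\,2^{c\lceil d/k\rceil}$.
\end{corollary}

\begin{proof}
Divide the coordinates of $\{0,1\}^d$ into $k$ blocks, each containing at most $\lceil d/k\rceil$ coordinates. Apply Theorem \ref{thm:seventeen} to each block in turn.
\end{proof}

The Gibbs kernel of an involution, for a uniform target, is a product of pairwise averages along the edges of a matching. Theorem \ref{thm:seventeen} therefore also gives, for every $d$, a graph with $2^d$ vertices and maximum degree at most $17$ on which symmetric gossip, in the sense of \citet{Shi2016}, can reach the exact average from every initial vector in a fixed finite number of steps.

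\subsection{Examples with non-uniform targets}
We take $b=2$, so that Theorem \ref{thm:criterion} concerns involutions and five auxiliary bits.

\textbf{Dyadic targets.} The prime $2$ is always visible. Hence every target whose probabilities are dyadic rationals can be sampled exactly in this way. These targets are dense in the simplex, and they need not have any symmetry or product structure.

\textbf{Linear weights.} Let $\pi(x)\propto x$ on $\llbracket n\rrbracket$, so that $W=n(n+1)/2$. A prime factor $p$ of $W$ is at most $n+1$, and it is made visible by the states $1$ and $p-1$. Exact sampling is possible for every $n$.

\textbf{Quadratic weights.} Let $\pi(x)\propto x^2$ on $\llbracket n\rrbracket$, so that $W=n(n+1)(2n+1)/6$. No prime congruent to $3$ modulo $4$ divides a sum of two coprime squares. Every other prime factor of $W$ is at most $2n+1$, and by Fermat's theorem it equals $x^2+y^2$ for some coprime $x,y\in\llbracket n\rrbracket$. Exact sampling is therefore possible precisely when $W$ has no prime factor congruent to $3$ modulo $4$. It is possible for $n=12$, where $W=650$. It is impossible for $n=3$, where $W=14$, with any number of fair bits and any length.

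\section{Remaining questions}\label{sec:open}
The schedules above use the weights explicitly and are longer than an enumeration of the states. They establish what Gibbs kernels can achieve exactly, and are not proposed as practical samplers.

Theorem \ref{thm:seventeen} places the least number of involutions that works for all $d$ between $3$ and $17$. We have not determined its value. Nor do we know whether a bounded number of involutions can achieve length polynomial in $d$; Corollary \ref{cor:tradeoff} achieves this with $O(d/\log d)$ involutions. For non-uniform targets, the number of distinct actions in our construction may grow with the target. Finally, Theorem \ref{thm:criterion} does not cover irrational targets, and it does not decide which rational targets can be sampled exactly with no auxiliary variable.

\begin{thebibliography}{99}

\bibitem[Amir et~al.(2025)]{Amir2025}
G.~Amir, G.~Blachar, S.~Ghosh, and U.~Vishne.
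Mixability of finite groups, 2025. arXiv:2501.17806.

\bibitem[Angel and Holroyd(2018)]{AngelHolroyd2018}
O.~Angel and A.~E. Holroyd.
Perfect shuffling by lazy swaps.
\emph{Electronic Communications in Probability}, 23, 2018.

\bibitem[Ben-Or and Cleve(1992)]{BenOrCleve1992}
M.~Ben-Or and R.~Cleve.
Computing algebraic formulas using a constant number of registers.
\emph{SIAM Journal on Computing}, 21(1):54--58, 1992.

\bibitem[Choi and Wang(2025)]{ChoiWang2025}
M.~C.~H. Choi and Y.~Wang.
Group-averaged Markov chains: mixing improvement, 2025. arXiv:2509.02996.

\bibitem[Choi and Wang(2026a)]{ChoiWang2026a}
M.~C.~H. Choi and Y.~Wang.
Spectral partitioning for $k$-block averaging kernels of finite Markov chains, 2026. arXiv:2608.21466.

\bibitem[Choi and Wang(2026b)]{ChoiWang2026b}
M.~C.~H. Choi and Y.~Wang.
Bregman projections and partition design for accelerating finite Markov chains, 2026. arXiv:2610.39239.

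\bibitem[Choi et~al.(2025)]{CLW2025}
M.~C.~H. Choi, R.~J.~Y. Lim, and Y.~Wang.
Group-averaged Markov chains II: tuning of group action in finite state space, 2025. arXiv:2512.13067.

\bibitem[Coviello~Gonzalez and Chrobak(2018)]{CC2018}
M.~Coviello~Gonzalez and M.~Chrobak.
Towards a theory of mixing graphs: a characterization of perfect mixability, 2018. arXiv:1806.08875.

\bibitem[Hendrickx et~al.(2015)]{HSJ2015}
J.~M. Hendrickx, G.~Shi, and K.~H. Johansson.
Finite-time consensus using stochastic matrices with positive diagonals.
\emph{IEEE Transactions on Automatic Control}, 60(4), 2015. arXiv:1302.6668.

\bibitem[Lim and Choi(2026)]{LimChoi2026}
R.~J.~Y. Lim and M.~C.~H. Choi.
Optimising two-block averaging kernels to speed up Markov chains, 2026. arXiv:2603.10318.

\bibitem[Liu et~al.(2017)]{Liu2017}
Y.~Liu, B.~Li, B.~D.~O. Anderson, and G.~Shi.
Clique gossiping, 2017. arXiv:1706.02540.

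\bibitem[Shi et~al.(2016)]{Shi2016}
G.~Shi, B.~Li, M.~Johansson, and K.~H. Johansson.
Finite-time convergent gossiping.
\emph{IEEE/ACM Transactions on Networking}, 24(5):2782--2794, 2016.

\bibitem[Thies et~al.(2008)]{Thies2008}
W.~Thies, J.~P. Urbanski, T.~Thorsen, and S.~Amarasinghe.
Abstraction layers for scalable microfluidic biocomputing.
\emph{Natural Computing}, 7:255--275, 2008.

\end{thebibliography}
\end{document}
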